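# Size Bounds for Polyhedral Characterizations of the Inverse-Feasible Region of a Mixed-Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamperski and Schaefer described the objectives that make a given solution of a mixed-integer program (MIP) optimal by a linear system of exponential size. For integer constraint matrices with a fixed number of rows, we give a system whose size is bounded independently of the right-hand side. The bound is polynomial in the number of variables, the largest coefficient of an integer variable, and the logarithm of the largest coefficient of a continuous variable. We also nearly determine the worst-case size when the integer variables are bounded and the continuous part is unrestricted. Up to polynomial factors and an arbitrarily small loss in the exponent, it is the number of feasible integer parts visible from the given one.

**Keywords:** Inverse optimization, Mixed-integer programming, Superadditive duality, Extended formulations.

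## 1. Introduction

An objective is *inverse-feasible* for a feasible solution $(x^0,y^0)$ of a mixed-integer program (MIP) if it makes that solution optimal. The inverse MIP problem asks for the inverse-feasible objective closest to a target. A linear description of the inverse-feasible objectives turns the $L_1$ and $L_\infty$ versions of this problem into linear programs (LPs). We study how large such a description must be.

Ahuja and Orlin [1] related the complexity of inverse problems to that of the forward problems, and Bulut and Ralphs [4] studied this relation for MIPs. Wang [20] and Bodur et al. [3] gave cutting plane algorithms. Schaefer [18] described the inverse-feasible region of a pure integer program, and Lyu et al. [16] gave a smaller description for its corner relaxation.

For constraints $Ax+Gy\le b$ with nonnegative data and objectives, Lamperski and Schaefer [14, Theorem 3] gave an exact description. It has a value variable and an LP dual vector for every integer point of the box $[0,b]$, so its size is exponential even with one constraint. Hildebrand et al. [11] computed the mixed-integer hull in polynomial time when the numbers of constraints and of integer variables are both fixed. Artmann et al. [2] solved the forward problem with few constraints and small entries in $A$. An efficient algorithm does not imply a small LP, however, as the odd-cut examples of Walter and Weltge [19] show.

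We prove the following for integer matrices $A$ and $G$ of arbitrary signs.

- If $A$ and $G$ have fixed rank, there is a description of size $\delta^2$ times a polynomial in the encoding length of $A$ and $G$. Here $\delta$ is at most the largest absolute subdeterminant of $A$. The numbers of variables and the right-hand side are arbitrary. If $A$ has rank one, the rank of $G$ is arbitrary too.
- For every bounded integer feasible set and every $x^0$ in it, there is a continuous part of polynomial size that forces every description to be nearly as large as the number of points visible from $x^0$. For a fixed number $n\ge2$ of integer variables in $\{0,\dots,N\}$ and any fixed $\eta>0$, this gives size $\Omega(N^{n-\eta})$ at input length $(\log N)^{O(1)}$. The exponent $n$ is best possible.

Section 2 finds small sets of right-hand sides that can replace the box. Section 3 turns them into a linear description. Section 4 proves the lower bound.

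## 2. Definitions and Preliminary Results

Let $0\ne A\in\mathbb Z^{m\times n}$, $G\in\mathbb Z^{m\times p}$ and $b\in\mathbb R^m$. Fix a point $(x^0,y^0)$ of
$$S=\{(x,y)\in\mathbb Z_+^n\times\mathbb R_+^p: Ax+Gy\le b\},$$
and define
$$\mathcal N=\{(c,h): c^Tx+h^Ty\le c^Tx^0+h^Ty^0\text{ for all }(x,y)\in S\}.$$
Given a polyhedron $D$ of admissible objectives, the inverse-feasible region is $D^*=D\cap\mathcal N$.

A *formulation* of a set is a linear system, possibly with auxiliary variables, that projects onto the set. Its *size* is its number of inequalities, and $\operatorname{xc}$ denotes the minimum size. Adding the constraints of $D$ to a formulation of $\mathcal N$ gives one of $D^*$.

Fix a factorization $A=UT$, where $U\in\mathbb Z^{m\times r}$ and $T\in\mathbb Z^{r\times n}$ has rank $r$. Let $\delta$ be the largest absolute $r\times r$ subdeterminant of $T$. Two choices are always available.

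- Taking $T=I$ gives $r=n$ and $\delta=1$.
- Taking $U$ to be a basis of the lattice $A\mathbb Z^n$ gives $r=\operatorname{rank}A$. Every nonzero $r\times r$ subdeterminant of $T$ then divides a nonzero subdeterminant of $A$.

Put $g=\operatorname{rank}G$ and $k=m+n+p$. Let $\Gamma\ge\delta$ be an integer bounding the absolute subdeterminants of $[A\ G]$, and put
$$\ell=\log_2(2k\Gamma),\qquad R=2k^2\Gamma^2.$$

In this section we identify $(x,y)\in S$ with $u=(x,w)\ge0$, where $w$ consists of $y$ and the slacks. Thus $[A\ G\ I]u=b$. We use the standard decomposition of Cook et al. [5]: for $u\in S$,
$$u-u^0=\sum_{i=1}^k\lambda_iv_i,\qquad\lambda_i\ge0,\tag{1}$$
where each $v_i$ is an integer vector in the kernel of $[A\ G\ I]$, is sign-compatible with $u-u^0$, and satisfies $\|v_i\|_\infty\le\Gamma$. Decreasing any of the $\lambda_i$ toward zero preserves $u\ge0$.

**Lemma 1.** *If $(c,h)\notin\mathcal N$, then some $u\in S$ with $\|u-u^0\|_\infty\le k\Gamma$ is better than $u^0$.*

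*Proof.* Apply (1) to a better point. If some $v_i$ with $\lambda_i\ge1$ has positive objective value, take $u^0+v_i$. Otherwise take $u^0+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)v_i$. $\square$

Replace $u^0$ by the coordinatewise minimum $\bar u=\min\{u^0,k\Gamma\}$, and replace $b$ by $[A\ G\ I]\bar u$. The feasible moves of length at most $k\Gamma$ do not change, so neither does $\mathcal N$. In Sections 2 and 3 we therefore assume that $\|u^0\|_\infty\le k\Gamma$.

Call $(c,h)$ *bounded* if some $\pi\ge0$ satisfies $A^T\pi\ge c$ and $G^T\pi\ge h$. By Farkas' lemma, this means that no nonnegative kernel vector has positive objective value. If such a vector exists, an integer one does, so every member of $\mathcal N$ is bounded.

A nonempty finite set $\mathcal B\subseteq\mathbb Z^r$ is a *test set* if, for every bounded $(c,h)\notin\mathcal N$, some point of $S$ better than $(x^0,y^0)$ satisfies $Tx\in\mathcal B$ and $\|x\|_\infty\le R$.

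The next proof adapts the reflection argument of Hayes and Larman [10] and Cook et al. [6]. We count the images $Tx$ of extreme solutions rather than the solutions, which keeps $n$ out of the exponent.

**Proposition 2.** *There is a test set with at most $\delta k^{2g}\,O(k^3\ell)^r$ elements.*

*Proof.* Let $C$ index a column basis of $T$, and let $B$ index one of $[G\ I]$. There are at most $n^r$ choices of $C$. The choices of $B$ correspond to the nonsingular square submatrices of $G$, including the empty one, so there are at most $(mp+1)^g\le k^{2g}$ of them.

For each pair, consider the $r+m$ affine functions of $\beta\in\mathbb R^r$ given by the coordinates of
$$T_C^{-1}\beta\qquad\text{and}\qquad[G\ I]_B^{-1}(b-U\beta).\tag{2}$$
Use as thresholds $0$ and the numbers $(1+1/n)^j/\Gamma$, $j\ge0$, up to the first that exceeds $nR$. Two points lie in the same *cell* if they satisfy the same inequalities "function $\ge$ threshold." There are $O(k^2\ell)$ such inequalities, and hence $O(k^2\ell)^r$ cells.

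On $\mathbb Z^r$, distinct values of a function $f$ in (2) differ by at least $1/\Gamma$. Consequently, for integer points $\beta,\beta'$ in one cell,
$$0\le f(\beta)\le nR\quad\Longrightarrow\quad|f(\beta')-f(\beta)|\le f(\beta)/n.\tag{3}$$
From every nonempty intersection of a cell with a coset of $T_C\mathbb Z^r$ in $\mathbb Z^r$, choose one arbitrary point. Let $\mathcal B$ collect these points over all $C$ and $B$. There are at most $\delta$ cosets, so $\mathcal B$ has the stated size.

Let $(c,h)$ be bounded, and apply (1) to any $u\in S$. If $v_i$ has a negative entry, then $\lambda_i\le k\Gamma$. If $v_i\ge0$, subtracting $\lfloor\lambda_i\rfloor v_i$ does not decrease the objective value. Thus some $u'\in S$ with $u'\le u$ and $\|u'\|_\infty\le R$ is at least as good as $u$.

By compactness, there is a lexicographically smallest optimal solution $u=(x,w)$, and $\|u\|_\infty\le R$. It is not the midpoint of two distinct points of $S$. It suffices to show that $\beta=Tx$ belongs to $\mathcal B$.

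Since $u$ is not a midpoint, the columns of $[G\ I]$ in the support of $w$ are independent. Extend them to a basis $B$. Next, take a basic optimal solution $\bar x$ of
$$\min\Big\{\sum_{j:x_j>0}\bar x_j/x_j:\ T\bar x=\beta,\ \bar x\ge0,\ \bar x_j=0\text{ whenever }x_j=0\Big\}.$$
The point $x$ is feasible with value at most $n$, so $\bar x\le nx$. Extend the support of $\bar x$ to a basis $C$. At $\beta$, the vectors in (2) equal $\bar x_C$ and $w_B$.

Let $\beta'$ be the point chosen for the cell and coset of $\beta$. Define $\Delta x$ and $\Delta w$ to vanish outside $C$ and $B$, with
$$\Delta x_C=T_C^{-1}(\beta'-\beta),\qquad\Delta w_B=-[G\ I]_B^{-1}U(\beta'-\beta).$$
Then $(\Delta x,\Delta w)$ is a kernel vector and $\Delta x$ is integer. By (3), $|\Delta x|\le\bar x/n\le x$ and $|\Delta w|\le w$. Both points $u\pm(\Delta x,\Delta w)$ therefore lie in $S$. Hence $\Delta x=0$ and $\beta=\beta'$. $\square$

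**Proposition 3.** *If $r=1$, then $\{\beta\in\mathbb Z:|\beta-Tx^0|\le\delta\}$ is a test set.*

*Proof.* Take a better point $(x,y)$ from Lemma 1, and put $\Delta=x-x^0$. If $T\Delta=0$, we are done. By symmetry, suppose that $T\Delta>0$.

Regard $\Delta$ as a sign-compatible sum of signed unit vectors. While the remaining sum has $T$-value above $\delta$, remove a summand of positive $T$-value. This gives a sign-compatible integer decomposition $\Delta=\sum_i\Delta_i$ with $0\le T\Delta_i\le\delta$.

Put $\lambda_i=T\Delta_i/T\Delta\in[0,1]$. Since $A\Delta_i=\lambda_iA\Delta$, each point $(x^0+\Delta_i,\ y^0+\lambda_i(y-y^0))$ lies in $S$. Their displacements from $(x^0,y^0)$ sum to that of $(x,y)$, so one of them is better than $(x^0,y^0)$. Its integer part has norm at most $2k\Gamma\le R$. $\square$

## 3. Characterizing the Inverse-Feasible Objectives with Few Constraints

As in [14], we bound the integer and continuous contributions separately. We retain only two consequences of superadditivity: adding a column and doubling a right-hand side. The use of points near $\beta,\beta/2,\beta/4,\dots$ follows Jansen and Rohwedder [12].

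Let $\mathcal B$ be a test set. Write $T_j$ for column $j$ of $T$, and let $T_*$ be a column basis with $|\det T_*|=\delta$. Define
$$W_0=\{0\}\cup\big\{\gamma\in\mathbb Z^r:\|T_*^{-1}(\gamma-2^{-i}\beta)\|_\infty\le2n\text{ for some }\beta\in\mathcal B,\ 0\le i\le\lceil\log_2R\rceil\big\}.$$
Let $W$ consist of the points reachable from $0$ within $W_0$ by steps $\gamma\to\gamma+T_j$ and $\gamma\to2\gamma$. Introduce variables $\phi(\gamma)$ for $\gamma\in W$ and dual vectors $\pi,\pi_\beta\in\mathbb R^m$, subject to
$$
\begin{aligned}
&\phi(0)=0,&&&&\text{(4a)}\\
&\phi(\gamma+T_j)\ge\phi(\gamma)+c_j&&\text{whenever }\gamma,\gamma+T_j\in W,&&\text{(4b)}\\
&\phi(2\gamma)\ge2\phi(\gamma)&&\text{whenever }\gamma,2\gamma\in W,&&\text{(4c)}\\
&G^T\pi_\beta\ge h,\quad\pi_\beta\ge0&&\text{for }\beta\in\mathcal B\cap W,&&\text{(4d)}\\
&\phi(\beta)+\pi_\beta^T(b-U\beta)\le c^Tx^0+h^Ty^0&&\text{for }\beta\in\mathcal B\cap W,&&\text{(4e)}\\
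&A^T\pi\ge c,\quad G^T\pi\ge h,\quad\pi\ge0.&&&&\text{(4f)}
\end{aligned}
$$

**Theorem 4.** *For every test set, system (4) is a formulation of $\mathcal N$. The test set of Proposition 2 gives size at most*
$$\delta^2\,k^{2g+1}\,\ell\cdot O(k^4\ell)^r.$$
*If $r=1$, the test set of Proposition 3 gives size $O(\delta^2k^2\ell)$. For rational data, the system can be constructed in time polynomial in $\delta$ and the input length if $r$ and $g$ are fixed, or if $r=1$.*

*Proof.* Let $P$ be the projection of (4) onto $(c,h)$.

$\mathcal N\subseteq P$: Let $(c,h)\in\mathcal N$. It is bounded, so some $\pi$ satisfies (4f). For $\gamma\in W$, set
$$\phi(\gamma)=\sup\{c^Tx:Tx=\gamma,\ x\in\mathbb Z_+^n\}.$$
The set is nonempty because $\gamma$ is reachable, and the supremum is at most $\pi^TU\gamma$. Hence $\phi$ is finite and satisfies (4a)–(4c).

For $\beta\in\mathcal B\cap W$, consider $\max\{h^Ty:Gy\le b-U\beta,\ y\ge0\}$. Its dual is feasible by (4f). If this LP is feasible, its value plus $\phi(\beta)$ is at most $c^Tx^0+h^Ty^0$, so an optimal dual vector satisfies (4d) and (4e). If it is infeasible, its dual is unbounded below, and again some $\pi_\beta$ satisfies both.

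$P\subseteq\mathcal N$: Suppose that $(c,h)\in P\setminus\mathcal N$. By (4f) it is bounded, so there is a better point $(x,y)$ with $\beta=Tx\in\mathcal B$ and $\|x\|_\infty\le R$.

Build $x$ from $0$ by its binary digits, passing from $\lfloor x/2^{i+1}\rfloor$ to $\lfloor x/2^i\rfloor$ by doubling and then adding unit vectors. Every vector $v$ produced in this stage satisfies $\|v-2^{-i}x\|_\infty\le2$. By Cramer's rule, the entries of $T_*^{-1}T$ have absolute value at most one, so $Tv\in W_0$.

Induction along these steps gives $Tv\in W$ and $\phi(Tv)\ge c^Tv$. In particular $\beta\in W$, and
$$c^Tx+h^Ty\le\phi(\beta)+\pi_\beta^T(b-U\beta)\le c^Tx^0+h^Ty^0,$$
a contradiction.

For each $\beta$ and $i$, every coset of $T_*\mathbb Z^r$ contributes at most $(4n+1)^r$ points to $W_0$. Thus (4) has $O(|\mathcal B|\,\delta k\ell(4n+1)^r)$ variables and constraints, which gives both size bounds.

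For fixed $r$ and $g$, the bases, cells and cosets in Proposition 2 can be enumerated in the stated time. Choosing a point in a cell and coset is an integer feasibility problem in dimension $r$, which Lenstra's algorithm [15] solves in polynomial time. The test set of Proposition 3 is explicit. Finally, a graph search in $W_0$ finds $W$. $\square$

**Corollary 5.** *For fixed $m$, the cone $\mathcal N$ has a formulation of size polynomial in $n$, $p$, $\max|A_{ij}|$ and $\log(2+\max|G_{ij}|)$, uniformly in $b$ and $(x^0,y^0)$.*

*Proof.* Use a lattice basis for $U$. Then $r,g\le m$ and $\delta\le m!\max|A_{ij}|^m$. The analogous bound for $[A\ G]$ can serve as $\Gamma$. $\square$

Given a target $(c^0,h^0)$ and weights $v\in\mathbb R_+^{n+p}$, the inverse MIP problem under the $L_1$ norm is now the LP
$$\min\{v^T\theta:\ -\theta\le(c,h)-(c^0,h^0)\le\theta,\ (c,h)\in D,\ \text{(4a)–(4f)}\}.$$
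For the $L_\infty$ norm, one minimizes a common upper bound on the $v_i\theta_i$.

## 4. Bounding the Size of Every Characterization

We now allow $G$ to have any rank. Suppose that the set $X$ of integer parts of points of $S$ is finite. Call $x\in X$ *visible* if the entries of $x-x^0$ have greatest common divisor one, and let $V$ be the set of visible points. The following bound uses the observation of Bodur et al. [3] that only directions from the given solution matter.

**Proposition 6.** $\operatorname{xc}(\mathcal N)\le k(|V|+1)$.

*Proof.* If a better point has $x\ne x^0$, divide its displacement from $(x^0,y^0)$ by the greatest common divisor of $x-x^0$. This gives a better point with visible integer part. By LP duality, it therefore suffices to impose, for each $x\in V\cup\{x^0\}$,
$$\pi_x\ge0,\qquad G^T\pi_x\ge h,\qquad c^Tx+\pi_x^T(b-Ax)\le c^Tx^0+h^Ty^0.\qquad\square$$

For every $X$ and $x^0$, this bound is nearly attained by some continuous part.

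**Theorem 7.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let*
$$X=\{x\in\mathbb Z_+^n:A_0x\le b_0\}\subseteq[0,N]^n,$$
*where $A_0$, $b_0$ and $N\ge1$ are integer. Let $x^0\in X$ and $L=n\lceil\log_2(N+1)\rceil$. One can add nonnegative continuous variables and $\le$-constraints with positive integer data, of total encoding length at most $(2L)^C$, and choose $y^0$, so that the set of feasible integer parts is still $X$ and*
$$\operatorname{xc}(D^*)+1\ \ge\ |V|^{1-\eta}/(2L)^C$$
*for every polyhedron $D\supseteq\mathbb R_+^{n+p}$.*

When $A_0$ and $b_0$ are nonnegative and $D=\mathbb R_+^{n+p}$, these instances satisfy the sign restrictions of [14].

The proof assigns to each visible point $\xi$ an integer-valued function $f_\xi$ that vanishes at $\xi$. A penalty on the continuous variables enforces $f_\xi\ge2^{-3H}$ for a large $H$, and integrality strengthens this to $f_\xi\ge1$. We show that one inequality of a formulation can contribute to this strengthening for only a few points $\xi$.

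The rectangle decomposition and its Fourier analysis follow Göös et al. [8] and Kothari et al. [13]. The weights based on fractional counts extend those of Grigoriev [9]. Related effects of exponentially small margins appear in [7, 17]. We prove the versions we need. Auxiliary notation below is local to this section, and we assume $V\ne\emptyset$.

### Encoding a strict inequality

Obtain $V'$ from $V$ by deleting one point of each pair symmetric about $x^0$, and put $v=|V'|$. Then $|V|/2\le v\le2^L$. For $\xi\in V'$, define
$$f_\xi(x)=\sum_{i<j}(2N^2+1)^{in+j}\big[(\xi-x^0)_i(x-x^0)_j-(\xi-x^0)_j(x-x^0)_i\big].$$
On $X$, each bracket has absolute value at most $2N^2$, so the sum vanishes only if every bracket does. Hence
$$f_\xi(x^0)=f_\xi(\xi)=0,\qquad f_\xi(x)=-f_x(\xi)\ne0\quad\text{for distinct }x,\xi\in V'.\tag{5}$$

Let $t_1,\dots,t_L$ be the binary digits of $x$, and put $t_0=1$. Choose an integer $H=O(L^2)$, with $H\ge\max\{L,7\}$, such that the absolute coefficients of each $f_\xi$ as a function of $t$ sum to at most $2^H$. Write
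$$f_\xi=\sum_{i=0}^H2^i\sum_{j=0}^La_{ij}t_j,\qquad a_{ij}=a_{ij}(\xi)\in\{0,\pm1\}.$$
Put $e_0=-1$, $e_i=0$ for $0<i<3H$, and $e_{3H+i}=\sum_ja_{ij}t_j$. Consider the equations
$$\kappa_i+e_i=2\kappa_{i+1}+s_i\quad(0\le i\le4H),\qquad\kappa_0=\kappa_{4H+1}=0.\tag{6}$$
Given slacks $s_i$, carries $\kappa_i$ solving (6) exist exactly when
$$\sum_i2^is_i=\sum_i2^ie_i=2^{3H}f_\xi(x)-1.$$
They satisfy $|\kappa_i|\le\max_j|e_j-s_j|$, and they are integer if the slacks are.

We encode (6) by matchings. Put $d=6H$ and $\mu=10d$. For each unknown $\kappa_i$ or $s_i$, create a *group* of $2\mu$ *nodes*. The number of active nodes in the group represents $\mu+\kappa_i$ or $s_i$, respectively. Separating the positive and negative terms of $e_i$, rewrite equation $i$ as
$$(\mu+\kappa_i)+\mu+e_i^+=2(\mu+\kappa_{i+1})+s_i+e_i^-.$$
Each side is represented by the number of its *tokens* that are present:

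- A node has one token on each side where its group occurs, or two if the coefficient is $2$. They are present when the node is active.
- Constants are represented by tokens that are always present.
- For each $j$, equation $3H+i$ has a left token, present when $a_{ij}t_j=1$, and a right token, present when $a_{ij}t_j=-1$. These tokens are *tied to* bit $j$.

The collection of nodes and tokens does not depend on $x$ or $\xi$. Let $\nu=O(H^2)$ be its size. Choose a prime $q$ with $\nu<q\le2\nu$, and name the tokens by distinct nonzero elements of $\mathbb F_q$.

Give every node and token a variable, forming $z\in\mathbb F_q^\nu$. A node is active when its variable is nonzero. Two tokens are *opposite* if they lie on different sides of one equation. We impose the following conditions:

1. The value $z_\tau$ names a token opposite to $\tau$ if and only if $\tau$ is present.
2. For opposite tokens $\tau,\tau'$, we have $z_\tau=\tau'$ if and only if $z_{\tau'}=\tau$.

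There are at most $\nu^2$ conditions. For fixed $\xi$, each involves at most two coordinates of $(t,z)$. Give weight $2^i$ to the conditions of equation $i$, and let $M_\xi(x,z)$ be the total weight of the violated conditions.

We read a partial assignment $\zeta$ of $z$ as a list of declarations. Node values $1$ and $0$ declare the node active and inactive. The value $z_\tau=0$ declares $\tau$ absent. The value $z_\tau=\tau'$, for an opposite token $\tau'$, declares both tokens present and matched. Declaring a node's token present or absent also declares the node active or inactive.

Call $\zeta$ *consistent for $\xi$* if it uses only these values, gives no token two partners, and its declarations contradict neither each other nor the status at $x=\xi$ of the tokens that do not belong to nodes. Call it *viable for $\xi$* if, in addition, it declares no node of a slack group active except in the group of $s_{2H}$. Extensions of a nonviable assignment are nonviable.

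**Lemma 8.** *Let $\zeta$ be viable for $\xi$ and assign at most $d$ variables.*

*(a) Some extension $z$ satisfies $M_\xi(\xi,z)\le\nu^22^{2H}$.*

*(b) Suppose that $x\in V'$ has $f_\xi(x)\ge1$ and agrees with $\xi$ on the bits tied to tokens mentioned by $\zeta$. Then some extension $z$ satisfies $M_\xi(x,z)=0$.*

*Proof.* For (b), the integer $2^{3H}f_\xi(x)-1-2d\,2^{2H}$ lies in $[0,2^{4H}]$. Take its binary digits as the slacks, and add $2d$ to $s_{2H}$. Then (6) has an integer solution with $|\kappa_i|\le L+2+2d\le3d$.

At most $2d$ nodes have been declared, so the remaining nodes can be set to realize these counts. The two sides of each equation then have equally many present tokens, and the declared pairs extend to a perfect matching between them. Give absent tokens the value $0$.

For (a), take the integer carries that solve (6) at $x=\xi$ when $e_0$ and all slacks are replaced by zero. Proceed as before, keeping the declared nodes in the group of $s_{2H}$. All equations except $0$ and $2H$ are balanced, so only conditions of weight at most $2^{2H}$ need be violated. $\square$

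Put $\varepsilon=2^{-2H}$.

**Lemma 9.** *For each $\xi\in V'$, the partial assignments of at most $2d$ variables have weights $w_\xi(\zeta)\in[-2\varepsilon,2]$ such that:*

- *the empty assignment has weight one;*
- *nonviable assignments have weight zero;*
- *if $\zeta$ assigns fewer than $2d$ variables, its extensions to any one further variable have total weight $w_\xi(\zeta)$.*

*Proof.* At $x=\xi$, take the real solution of (6) with $s_{2H}=-\varepsilon$ and all other slacks zero. It gives each group a real count $c$, and $7d\le c\le13d$ for the carry groups. The two sides of each token equation have a common value $\Theta\ge\mu$.

Write $(c)_j=c(c-1)\cdots(c-j+1)$. Give inconsistent assignments weight zero. For a consistent assignment, set
$$w_\xi(\zeta)=\prod_{\text{groups}}\frac{(c)_\alpha(2\mu-c)_\iota}{(2\mu)_{\alpha+\iota}}\ \prod_{\text{equations}}\frac1{(\Theta)_j}.$$
Here $\alpha$ and $\iota$ count the nodes of the group declared active and inactive, and $j$ counts the declared pairs of the equation. Note that $\alpha+\iota\le4d$ and $j\le2d$.

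All factors lie in $[0,1]$ except that of $s_{2H}$. That factor lies in $[1,2]$ if $\alpha=0$. If $\alpha\ge1$, its absolute value is at most $2\varepsilon$, because $|(-\varepsilon)_\alpha|\le\varepsilon\,\alpha!$. Any other slack group contributes zero when $\alpha\ge1$. Only the last assertion remains.

Declaring a new node active or inactive multiplies the weight by
$$\frac{c-\alpha}{2\mu-\alpha-\iota}\qquad\text{or}\qquad\frac{2\mu-c-\iota}{2\mu-\alpha-\iota},$$
and these factors sum to one. A node already declared has one consistent value. This settles node variables.

For a token variable, the same calculation lets us first split on the status of its node, if it has one. If the token is absent or already matched, exactly one value is consistent, and the weight is unchanged.

Otherwise we sum over its possible partners. An unmatched opposite token known to be present contributes the factor $1/(\Theta-j)$. The undeclared nodes of an opposite group with coefficient $a\in\{1,2\}$ together contribute $a(c-\alpha)/(\Theta-j)$. The numerators sum to $\Theta-j$, as required. $\square$

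### Constructing the MIP

Choose an integer $\rho\ge8$ with $3/(\rho+1)\le\eta$. Let $\Omega=\mathbb F_q^{8\rho+1}$ and $Q=|\Omega|$. For $u,u'\in\Omega^\nu$, define $u\circ u'\in\mathbb F_q^\nu$ by
$$(u\circ u')_i=u_{i0}+u'_{i0}+\sum_{l=1}^{8\rho}u_{il}u'_{il}.$$
If $u$ and $u'$ are independent and uniform, then $u\circ u'$ is uniform.

Let $i,j$ range over the coordinates of $(t,u)\in\{0,1\}^L\times\Omega^\nu$, and let $\alpha,\alpha'$ range over their values. Introduce nonnegative continuous variables $\lambda$, $\lambda'$, $x'$, $y_i(\alpha)$ and, for $i\ne j$, $y_{ij}(\alpha,\alpha')=y_{ji}(\alpha',\alpha)$. Add the equations
$$
\begin{gathered}
\lambda+\lambda'=1,\qquad\sum_\alpha y_i(\alpha)=\lambda,\qquad\sum_{\alpha'}y_{ij}(\alpha,\alpha')=y_i(\alpha),\\
x_l=\lambda'x_l^0+\sum_e2^e\,y_{(l,e)}(1),\qquad x_l+x'_l=N\qquad(1\le l\le n),
\end{gathered}\tag{7}
$$
where $(l,e)$ is the coordinate holding bit $e$ of $x_l$.

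The given solution $(x^0,y^0)$ is the unique solution with $\lambda=0$. Every pair $(x,u)\in X\times\Omega^\nu$ also gives a solution, in which $\lambda=1$ and the $y$-variables are indicators.

Fix $(\xi,u')\in V'\times\Omega^\nu$ and substitute $z=u\circ u'$. Each condition now depends on at most two coordinates of $(t,u)$. Replace its violation indicator by the sum of the $y$-variables of the violating values. This turns $M_\xi$ into a linear function $M(y)\ge0$.

**Lemma 10.** *The affine function $M(y)+f_\xi(x)-\lambda$ vanishes at the given solution and is nonnegative at every nonnegative solution of (7) with $x$ integer.*

*Proof.* The case $\lambda=0$ is clear. If $\lambda>0$, the variables $y/\lambda$ are distributions on single coordinates and on pairs, with consistent marginals.

In equation $i$, compare the expected number of present tokens on each side with the expected number that name a partner, using condition 1. Compare the latter two numbers using condition 2. It follows that the expected values of the two sides differ by at most the sum of the violation probabilities in equation $i$.

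Multiply by $2^i$ and sum. The carries cancel and the expected slacks are nonnegative. Since $f_\xi(x^0)=0$, multiplying by $\lambda$ gives
$$M(y)\ge\lambda-2^{3H}f_\xi(x).$$
This proves the claim when $f_\xi(x)\le0$. Otherwise integrality gives $f_\xi(x)\ge1\ge\lambda$. $\square$

We next put the constraints in the required form. System (7) implies an equation whose coefficients are all positive: sum the equations $\lambda+\lambda'=1$, $x_l+x_l'=N$, $\sum y_i+\lambda'=1$ and $\sum y_{ij}+\lambda'=1$. Include this equation, add a multiple of it to every other equation so that all data become positive, and relax all these equations to $\le$.

Together with $A_0x\le b_0$, this is our MIP. Its feasible integer parts form $X$, and the added data have encoding length $(2L)^{O(\rho)}$.

The convex hull of its feasible set is a polytope, on which (7) defines a face. Negate the linear part of the function in Lemma 10, and add a large multiple of the sum of the new rows. The resulting objective is nonnegative and is maximized at $(x^0,y^0)$, so it belongs to $D^*$. Its value at $(x^0,y^0)$ exceeds its value at the solution given by $(x,u)$ by
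$$\sigma\big((x,u),(\xi,u')\big)=M_\xi(x,u\circ u')+f_\xi(x)-1.\tag{8}$$

Regard $\sigma$ as a matrix with rows and columns indexed by $V'\times\Omega^\nu$. Its entries are slacks of valid inequalities for $D^*$ at points of $D^*$. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant one and the slacks of any formulation. Therefore, as in Yannakakis [21], $\sigma$ is a sum of at most $\operatorname{xc}(D^*)+1$ nonnegative rank-one matrices.

### Decomposing rectangles

A *rectangle* is a product of a row set and a column set. We write $\Pr$ for uniform measure.

A nonempty set $E\subseteq\Omega^\nu$ is *dense outside $I$* if, for every set $J$ of coordinates disjoint from $I$, each value of $u_J$ occurs on at most a fraction $(q^{2\rho}/Q)^{|J|}$ of $E$. A *piece* is a rectangle $E\times E'\subseteq\Omega^\nu\times\Omega^\nu$, together with a set $I$, such that both factors are constant on $I$ and dense outside $I$. The piece fixes the partial assignment $\zeta=(u\circ u')_I$.

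**Lemma 11.** *Every rectangle $\mathcal R\subseteq\Omega^\nu\times\Omega^\nu$ has a partition into pieces $(P,I)$ with*
$$\sum_{(P,I)}\Pr(P)\,q^{(\rho-1)|I|}\le\sqrt{\Pr(\mathcal R)}.$$

*Proof.* Use induction on $\nu$, and then on $|\mathcal R|$. The empty rectangle is trivial. Let $\mathcal R=E\times E'$ have factors of measures $a,a'>0$. If both are dense outside $\emptyset$, one piece suffices.

Otherwise, by symmetry, fixing some $j\ge1$ coordinates of $E$ gives a subset $E_1$ of measure $a_1>a(q^{2\rho}/Q)^j$. Split $E'$ by the values of these coordinates into sets of measures $a'_\alpha$. Delete the fixed coordinates and apply induction to each part of $E_1\times E'$. By the Cauchy–Schwarz inequality, these parts contribute at most
$$q^{(\rho-1)j}Q^{-j}\sum_\alpha\sqrt{a_1a'_\alpha}\ \le\ q^{(\rho-1)j}\sqrt{a_1a'/Q^j}\ \le\ q^{-j}a_1\sqrt{a'/a}.$$
By induction, $(E\setminus E_1)\times E'$ contributes at most
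$$\sqrt{(a-a_1)a'}\le\sqrt{aa'}-\tfrac12a_1\sqrt{a'/a}.$$
Adding the two bounds proves the claim. $\square$

**Lemma 12.** *For a piece $(P,I)$ with partial assignment $\zeta$,*
$$\Pr(P\mid u\circ u'=z)=\Pr(P)\,q^{|I|}\,\mathbf 1[z_I=\zeta]\Big(1+\sum_{J\ne\emptyset,\ J\cap I=\emptyset}h_J(z_J)\Big),\tag{9}$$
*where the $h_J$ are real and $\|h_J\|_\infty\le q^{-15|J|}$. In particular, every extension of $\zeta$ equals $u\circ u'$ for some $(u,u')\in P$.*

*Proof.* Expand the distribution of $u\circ u'$ on $P$ in the additive characters of the coordinates outside $I$. For a character $\chi$ with support $J$, orthogonality shows that the matrix $[\chi(u_J\circ u'_J)]$ has spectral norm $(Qq^{-4\rho})^{|J|}$.

The distributions of $u_J$ and $u'_J$ on $P$ are independent, and each has Euclidean norm at most $(q^{2\rho}/Q)^{|J|/2}$. The mean of $\chi$ therefore has modulus at most $q^{-2\rho|J|}$. Summing the terms of the at most $q^{|J|}$ characters with support $J$ gives $h_J$.

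Since $\nu<q$, we have $\sum_J\|h_J\|_\infty\le\sum_{j\ge1}q^{-14j}<1$, which proves the last assertion. $\square$

### Proof of Theorem 7

For $\xi\in V'$, define a linear functional $\mathcal L_\xi$ on functions of $z$. On a character $\chi$ with support of size at most $2d$, its value is $\sum_\zeta w_\xi(\zeta)\chi(\zeta)$, where $\zeta$ ranges over the assignments of the support. On other characters its value is zero.

This functional is real on real functions. By Lemma 9, it evaluates any function of at most $2d$ variables by summation against $w_\xi$. At most $q^{4d}$ characters have support of size at most $2d$, and each has value of modulus at most $2q^{2d}$. Hence, with the mean taken over uniform $z$,
$$|\mathcal L_\xi F|\le2q^{6d}\,\mathbb E|F(z)|.\tag{10}$$

Given a matrix indexed like $\sigma$, take its diagonal block $x=\xi$ and average it conditionally on $u\circ u'=z$. Apply $\mathcal L_\xi$ to this function of $z$, and then average over $\xi\in V'$. This defines a linear functional $\Psi$.

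An assignment violating one of our conditions at $x=\xi$ is inconsistent. Thus $\mathcal L_\xi M_\xi(\xi,\cdot)=0$, and (5) and (8) give
$$\Psi(\sigma)=-1.\tag{11}$$

Let $\mathcal R$ be a rectangle of $\sigma$. Partition its intersection with each diagonal block by Lemma 11. Call a piece in block $\xi$ *good* if $|I|\le d$ and its partial assignment is viable for $\xi$. Put
$$Z(\mathcal R)=\frac1v\sum_{\xi\in V'}\ \sum_{\text{good }(P,I)\text{ in block }\xi}\Pr(P)\,q^{|I|}.$$
We claim that
$$\Psi(\mathbf 1_{\mathcal R})\ge-4\varepsilon Z(\mathcal R)-4q^{-d}.\tag{12}$$

In each block, discard the pieces with $|I|>d$. Their total measure is at most $q^{-7d}$. In the other pieces, discard the terms of (9) with $|J|>d$. Their total mean absolute value is at most $q^{-14d}$. By (10), the resulting error is at most $4q^{-d}$.

The remaining terms depend on at most $2d$ variables each, so nonviable pieces contribute zero. For a good piece, write the truncated parenthesis in (9) as
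$$\Big(1-\sum_J\|h_J\|_\infty\Big)+\sum_J\big(\|h_J\|_\infty+h_J\big).$$
Every summand is nonnegative, and every weight $w_\xi$ is at least $-2\varepsilon$. The piece therefore contributes at least
$$-2\varepsilon\Pr(P)q^{|I|}\Big(1+2\sum_Jq^{|J|}\|h_J\|_\infty\Big)\ge-4\varepsilon\Pr(P)q^{|I|}.$$
This proves (12). We now bound $Z(\mathcal R)$ in three cases.

**Case 1.** For every rectangle, Lemma 11 gives $Z(\mathcal R)\le1$.

**Case 2.** If all entries of $\sigma$ on $\mathcal R$ exceed $2^H$, then $Z(\mathcal R)\le2v^{\eta-1}$.

The partial assignment of a good piece in block $\xi$ mentions at most $2|I|$ tokens. List the bits of $\xi$ tied to these tokens in a fixed order, and pad the list with zeros to length $2|I|$. The *type* of the piece consists of $I$ and this list.

Good pieces of one type are disjoint as subsets of $\Omega^\nu\times\Omega^\nu$, even when they come from different blocks. To see this, suppose that two of them, from blocks $x\ne\xi$, intersect. They then have the same fixed row and column values, and hence the same $\zeta$. By (5), we may name the blocks so that $f_\xi(x)\ge1$.

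The rows of the piece in block $x$ and the columns of the piece in block $\xi$ again form a piece, which lies in block $(x,\xi)$ of $\mathcal R$. By Lemmas 8(b) and 12, it contains an entry with $M_\xi=0$. That entry equals $f_\xi(x)-1<2^H$, a contradiction.

Thus the good pieces of each type have total measure at most one. For any integer $\omega\ge0$, the pieces with $|I|\le\omega$ contribute at most
$$\frac1v\sum_{j\le\omega}(4\nu q)^j\le\frac{q^{3\omega}}v$$
to $Z(\mathcal R)$. By Lemma 11, the other pieces contribute at most $q^{-(\rho-2)(\omega+1)}$. For $\omega=\lfloor(\log_qv)/(\rho+1)\rfloor$, both bounds are at most $v^{3/(\rho+1)-1}\le v^{\eta-1}$.

**Case 3.** If all entries of $\sigma$ on $\mathcal R$ exceed $\nu^22^{2H}$, then Lemmas 8(a) and 12 exclude good pieces. Hence $Z(\mathcal R)=0$.

Finally, all entries of $\sigma$ are at most $K=2\nu^22^{4H}$. Let $FF'^T\le\sigma$ be a nonnegative rank-one matrix, scaled so that both factors have entries in $[0,\sqrt K]$. It is the integral over $(s,s')\in[0,\sqrt K]^2$ of the indicators of the rectangles $\{F>s\}\times\{F'>s'\}$. On such a rectangle, every entry of $\sigma$ exceeds $ss'$.

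For $1\le\theta\le K$, the region $ss'\le\theta$ has area at most $\theta(1+\ln K)$. Integrating (12) and using the three cases gives
$$-\Psi(FF'^T)\le4\varepsilon(1+\ln K)\big(2^H+2\nu^22^{2H}v^{\eta-1}\big)+4Kq^{-d}.$$
Since $\varepsilon=2^{-2H}$, $d=6H$ and $v\le2^H$, the right side is at most $(2L)^{O(1)}v^{\eta-1}$. By (11), writing $\sigma$ as a sum of nonnegative rank-one matrices takes at least $v^{1-\eta}/(2L)^{O(1)}$ terms. As $v\ge|V|/2$, the theorem follows. $\square$

**Corollary 13.** *Fix $n\ge2$ and $\eta\in(0,1)$. For every integer $N\ge2$ there are a MIP with nonnegative integer data, $n$ integer variables in $\{0,\dots,N\}$ and encoding length polynomial in $\log N$, and a feasible solution of it, such that*
$$\operatorname{xc}(D^*)=\Omega(N^{n-\eta})\qquad\text{for }D=\mathbb R_+^{n+p}\text{ and for }D=\mathbb R^{n+p}.$$
*Every MIP with these integer ranges satisfies $\operatorname{xc}(\mathcal N)\le k(N+1)^n$.*

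*Proof.* Take $X=\{0,\dots,N\}^n$ and $x^0=0$. Then $|V|\ge N^n(1-\sum_{j\ge2}j^{-2})\ge N^n/3$. Apply Theorem 7 with $\eta/(2n)$ in place of $\eta$. The upper bound is Proposition 6. $\square$

For $n=2$, these instances have $r=2$ and $\delta=1$, and every formulation has size exponential in a positive power of the input length. The restriction on the rank of $G$ in Theorem 4, which is unnecessary for $r=1$, therefore cannot be dropped for $r=2$.
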